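# Sample Variance Decay in Infinitely Wide ReLU Convolutional Networks: Critical Dimension Four for IID Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wide, fully connected, Kaiming-initialized ReLU network with IID inputs, the sample variance of a pre-activation in layer $l$ decays as $l^{-2}$. We ask whether convolution alone changes this law. We take infinitely many channels, the grid $\mathbb Z^D$, no pooling, and IID centered pixels whose norm is positive, non-constant and has all moments. The fully connected law, including its constant, holds exactly when $D\ge5$. For $D\le3$ the sample variance decays as $l^{-D/2}$, and the fraction of neurons whose state differs between two samples decays as $l^{-(D+2)/6}$. Our main result concerns the cosine between the backpropagated gradients of two samples at depth $L$. In probability, it is $L^{-3+o(1)}$ for $D\ge5$, but $\exp(-L^{\gamma+o(1)})$ for $D=1,2,3$, with $\gamma=23/64,\ 29/120,\ 4/33$ respectively.

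## 1 Introduction

Kaiming initialization (He et al., 2015) holds the total variance of a pre-activation constant across layers. Luther and Seung (2019) showed that, in a wide fully connected network (MLP) with IID inputs, the part of this variance due to samples nevertheless vanishes with depth. Deep neurons are then almost always on or almost always off, which they interpret as a nearly linear regime. They also measure the effect in convolutional networks, and attribute the departures from their calculation to pooling and skip connections.

This leaves open whether convolution itself changes the decay, and whether a deep convolutional network is as nearly linear as an MLP. Existing theory suggests little difference. Xiao et al. (2018) linearize about a spatially uniform fixed point and recover the MLP phase diagram. Hayou et al. (2019a) find the sharp MLP rate, and Hayou et al. (2019b) extend the depth asymptotics to convolutional networks whose first-layer covariance does not depend on position.

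We show that the answer depends on the spatial dimension $D$. Our results are for infinitely many channels on $\mathbb Z^D$, with IID pixels of non-constant norm (Section 2 gives the full assumptions).

| | MLP | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|---|
| Sample variance | $l^{-2}$ | $l^{-1/2}$ | $l^{-1}$ | $l^{-3/2}$ |
| Fraction of neurons that differ between two samples | $l^{-1}$ | $l^{-1/2}$ | $l^{-2/3}$ | $l^{-5/6}$ |
| $-\log$ of the gradient cosine | $3\log L$ | $L^{23/64+o(1)}$ | $L^{29/120+o(1)}$ | $L^{4/33+o(1)}$ |

For $D\ge5$ the sample variance and the gradient cosine follow the MLP laws. For $D=4$ the sample variance has the MLP exponent with a larger constant.

The cause is that ReLU has no preferred scale. Local fluctuations in the energy of an image can only diffuse, and while they diffuse they keep reopening the angle between two samples. The first row of the table follows from a short inequality, valid for all stationary inputs. The last row takes most of the work. We reduce it to a random walk that survives by hopping between nearly degenerate critical points of a blurred energy map.

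## 2 Background and Definitions

Let $F=\{-k,\dots,k\}^D$ with $k\ge1$. For $p\in\mathbb Z^D$, the network is

$$u^l_i(p)=\sum_{j=1}^{n^{l-1}}\sum_{r\in F}W^l_{ijr}\,x^{l-1}_j(p+r),\qquad x^l_i=\max(u^l_i,0),\qquad W^l_{ijr}\stackrel{iid}\sim\mathcal N\Big(0,\frac{2}{|F|\,n^{l-1}}\Big).$$

The number $n^0$ of input channels is fixed. The hidden widths tend to infinity before the depth does.

The *energy* of a pixel is $e(p)=|x^0(p)|^2/n^0$. We always assume that the input is stationary, that $e>0$ almost surely, and that $\mathbb Ee=1$. Here $\mathbb E$ and $\mathbb P$ refer to samples. By *IID pixels* we mean that, in addition, the vectors $x^0(p)$ are IID and centered, and $e$ has all moments. We put $\nu=\operatorname{Var}e$.

Let $P$ be the operator that averages over $F$, and let $P_l$ be the kernel of $P^l$. A uniform element of $F$ has covariance $s^2I$, where $s^2=k(k+1)/3$. Constants $c,C$ may depend on $D$, $k$ and the pixel distribution.

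### 2.1 The Wide Limit

Let $a,b$ be independent samples. In the wide limit, their pre-activations at $(l,p)$ are jointly Gaussian over the weights. Write their variances as $2A_l(p)$ and $2B_l(p)$, their correlation as $\cos\theta_l(p)$, and put $G_l=\sqrt{A_lB_l}$. The known recursion (Cho and Saul, 2009; Novak et al., 2019; Garriga-Alonso et al., 2019) is

$$A_l=P^le_a,\qquad B_l=P^le_b,\qquad G_{l+1}\cos\theta_{l+1}=P\big[G_lK(\cos\theta_l)\big],\tag{1}$$

where $K(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ and $G_1\cos\theta_1=P[x^0_a\cdot x^0_b/n^0]$. Since $K\ge0$, we have $\theta_l\le\pi/2$ for $l\ge2$. The fraction of channels at $(l,p)$ that are on for exactly one of the two samples is $\theta_l(p)/\pi$.

### 2.2 Sample Variance and Gradient Cosine

The network-averaged sample variance of Luther and Seung is

$$v_l^2=2\big(1-\mathbb E[G_l\cos\theta_l]\big).$$

Let $\Gamma_L$ be the cosine between the gradients $\partial u^L_1(0)/\partial x^1$ evaluated at $a$ and at $b$. It would equal 1 in a linear network. In the wide limit it is given by the backward recursion of the convolutional tangent kernel (Arora et al., 2019; Yang, 2020), which unrolls to

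$$\Gamma_L=\mathbf E\prod_{l=2}^{L-1}\Big(1-\frac{\theta_l(X_l)}{\pi}\Big).\tag{2}$$

Here $\mathbf E$ averages over a random walk $X_L=0,X_{L-1},\dots$ with steps uniform on $F$. We call the product the *weight* of the walk. Each factor lies in $[1/2,1]$, and between $e^{-\theta}$ and $e^{-\theta/\pi}$.

For the MLP, $v_l^2\sim9\pi^2/l^2$ and $\theta_l\sim3\pi/l$ (Hayou et al., 2019a), so $\Gamma_L=L^{-3+o(1)}$.

### 2.3 Energy and Angle

Put $V_l=\operatorname{Var}\sqrt{A_l}=1-\mathbb EG_l$ and $w_l=G_l(1-\cos\theta_l)$. The sample variance splits into an energy part and an angle part:

$$v_l^2=2V_l+2\,\mathbb Ew_l.\tag{3}$$

With $\psi(z)=1-K(1-z)$, Equation 1 becomes

$$w_{l+1}=P\big[G_l\,\psi(w_l/G_l)\big]+S_l,\qquad S_l=G_{l+1}-PG_l.\tag{4}$$

The *source* $S_l$ is absent in an MLP. It is nonnegative by Cauchy–Schwarz, so $V_l$ is nonincreasing.

Since $\psi'(1-\cos\theta)=1-\theta/\pi$, the function $\psi$ is increasing and concave on $[0,2]$, with $\psi(0)=0$ and $\psi(2)=1$. Integrating $\theta\ge\sqrt{2(1-\cos\theta)}$ gives

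$$z-\psi(z)\ge\kappa z^{3/2},\qquad z-\psi(z)\sim\kappa z^{3/2}\quad(z\to0),\qquad \kappa=\frac{2\sqrt2}{3\pi}.\tag{5}$$

We will often use the Marcinkiewicz–Zygmund inequality. For IID centered $\xi_q$ with all moments, it gives

$$\Big\|\sum_q c_q\xi_q\Big\|_{L^m}\le C_m\|\xi\|_{L^m}\Big(\sum_qc_q^2\Big)^{1/2},\qquad m\ge2.\tag{6}$$

## 3 Sample Variance Decay Has Critical Dimension Four

We first compare the sample variance with its energy part, and then specialize to IID pixels.

### 3.1 Analytic Calculation: Stationary Inputs

**Theorem 1.** *For every stationary input as in Section 2 and all $1\le m<l$,*

$$2V_l\le v_l^2\le2V_m+\frac{9\pi^2}{(l-m)^2}.$$

*Proof.* The lower bound follows from Equation 3. By stationarity, Equation 5, and Hölder's inequality with $\mathbb EG_j\le1$,

$$\tfrac12(v_j^2-v_{j+1}^2)=\mathbb E\big[w_j-G_j\psi(w_j/G_j)\big]\ge\kappa\,\mathbb E\big[w_j^{3/2}G_j^{-1/2}\big]\ge\kappa(\mathbb Ew_j)^{3/2}.$$

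For $j\ge m$ put $z_j=v_j^2/2-V_m$, so that $z_j\le\mathbb Ew_j$. We may assume $z_l>0$. Then $z_j>0$ for $m\le j\le l$, and $z_{j+1}\le z_j-\kappa z_j^{3/2}$. Hence $z_{j+1}^{-1/2}\ge z_j^{-1/2}+\kappa/2$ for $m\le j<l$, and $z_l\le4/(\kappa^2(l-m)^2)$. ∎

### 3.2 Analytic Calculation: IID Pixels

**Theorem 2.** *Assume IID pixels, and let $l\to\infty$.*

*(a) If $D\le3$ and $\nu>0$, then $v_l^2\sim\frac\nu2(4\pi s^2l)^{-D/2}$.*

*(b) If $D=4$, then $9\pi^2+\nu/(32\pi^2s^4)\le\liminf l^2v_l^2\le\limsup l^2v_l^2<\infty$.*

*(c) If $D\ge5$, or if $D\ge2$ and $\nu=0$, then $v_l^2\sim9\pi^2/l^2$.*

In two dimensions, Gaussian pixels therefore give $1/l$, while $\pm1$ pixels give $1/l^2$.

*Proof.* The local limit theorem gives $\|P_l\|_2^2=P_{2l}(0)\sim(4\pi s^2l)^{-D/2}$. We have $|\sqrt A-1-(A-1)/2|\le(A-1)^2/2$ for $A\ge0$. So Equation 6 gives

$$V_l=\big(\tfrac\nu4+o(1)\big)(4\pi s^2l)^{-D/2},$$

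and $V_l=0$ if $\nu=0$. Theorem 1 with $m=\lceil(1-\epsilon)l\rceil$ and $\epsilon\downarrow0$ proves (a). With $m=\lceil\epsilon l\rceil$ it proves the upper bounds in (b) and (c).

By Equation 3, the lower bounds follow from this claim. In cases (b) and (c), for each small $\epsilon>0$, with probability tending to one as $L\to\infty$,

$$w_l(p)\ge(1-2\epsilon)\frac{9\pi^2}{2l^2}\qquad\text{for all }L^\epsilon\le l\le L,\quad|p|_\infty\le k(L-l).\tag{7}$$

Put $l_0=\lceil(\log L)^{2/3}\rceil$. Chernoff's method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives $\mathbb P(A_l<1-\epsilon)\le\exp(-c\epsilon^2l^{D/2})$. For $D\ge4$, a union bound shows that $G_l(p)\ge1-\epsilon$ for all $l_0\le l\le L$ and $|p|_\infty\le kL$, with probability tending to one. If $\nu=0$, then $G_l=1$.

Next, $\psi(z)\ge z/2$ gives $w_{l_0}\ge2^{-l_0}P^{l_0-1}w_1$. The field $w_1$ has finite range of dependence, and $\mathbb Ew_1=\mathbb EG_1>0$. So a box of radius $k(l_0-1)$ contains a site with $w_1\ge c$, except with probability $\exp(-cl_0^D)$. As $D\ge2$, a union bound gives $w_{l_0}(p)\ge z_0:=c(2|F|)^{-l_0}=L^{-o(1)}$ for all $|p|_\infty\le kL$.

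The expression $G\psi(w/G)$ increases in both variables. Induction in Equation 4 therefore gives $w_l(p)\ge(1-\epsilon)\psi^{\circ(l-l_0)}(z_0)$ for $|p|_\infty\le k(L-l)$. Finally, $\psi(z)^{-1/2}=z^{-1/2}+\kappa/2+o(1)$ as $z\to0$, which proves Equation 7. ∎

## 4 Energy Gradients Set the Angle Between Samples

Below four dimensions, the angle is set by a local balance between the source and the loss $\kappa w^{3/2}$. Put $\alpha=(D+2)/6$.

**Theorem 3.** *Assume IID pixels, $\nu>0$ and $D\le3$. In distribution over pairs of samples,*

$$l^{\alpha}\,\theta_l(0)\longrightarrow\Big(\frac{3\pi\nu}{8}(4\pi s^2)^{-D/2}\,\chi^2_D\Big)^{1/3}.$$

We keep these assumptions until Section 5.5. We work at a large depth scale $N$, in the coordinates $(t,y)=(l/N,p/\sqrt N)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-m})$ for every $m$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\delta>0$ we have $|X|\le N^\delta Y$ w.o.p. Bounds on fields are uniform over $t\in[1/4,2]$ and $|y|\le N^2$. Bounds on $w$ and $\theta$ are uniform over $t\in[1/2,1]$ and $|y|\le N$.

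### 4.1 The Source

Let $g_t$ be the centered Gaussian density with covariance $s^2tI$, and let $\xi=e_a-e_b$. The rescaled gradient of the blurred energy difference is

$$Z_N(t,y)=\frac{N^{-D/4}}{\sqrt{2\nu}}\sum_{q\in\mathbb Z^D}\xi(q)\,\nabla g_t\big(y-q/\sqrt N\big).$$

It solves $\partial_tZ_N=\frac{s^2}2\Delta Z_N$. By Equation 6, each of its derivatives has bounded moments. Sobolev's inequality on unit cubes and a union bound then show that $Z_N$ and each of its derivatives are $\prec1$.

**Lemma 1.** *We have $G_l-1\prec N^{-D/4}$ and*

$$\sqrt{S_l(p)}=\tfrac12s\sqrt\nu\,N^{-3\alpha/2}\big(|Z_N(t,y)|+O_\prec(N^{-1/4})\big).$$

*Proof.* Equation 6 gives $A_l-1\prec N^{-D/4}$, and likewise for $B_l$. This proves the first claim.

On $[-\pi,\pi]^D$, the symbol of $P$ satisfies $|\hat P(\omega)|\le e^{-c|\omega|^2}$ and $\hat P(\omega)=e^{-s^2|\omega|^2/2}+O(|\omega|^4)$. Fix $r\in F$. By Poisson summation, the Fourier series of

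$$P_l(\cdot+r)-P_{l+1}-r\cdot\nabla g_l$$

is bounded by $C(|\omega|^2+l|\omega|^5)e^{-cl|\omega|^2}+Ce^{-cl}$. This sequence therefore has $\ell^2$ norm $O(l^{-D/4-1})$. By Equation 6, the increments $A_l(p+r)-A_{l+1}(p)$ and $B_l(p+r)-B_{l+1}(p)$ are $\prec N^{-3\alpha/2}$, and their difference is

$$\sqrt{2\nu}\,N^{-3\alpha/2}\big(r\cdot Z_N+O_\prec(N^{-1/2})\big).$$

Now use the exact identity

$$S_l(p)=\frac{G_{l+1}(p)}{2|F|}\sum_{r\in F}\Bigg(\sqrt{\frac{A_l(p+r)}{A_{l+1}(p)}}-\sqrt{\frac{B_l(p+r)}{B_{l+1}(p)}}\Bigg)^2.$$

Each square root equals 1 plus half the corresponding increment, up to $O_\prec(N^{-3\alpha/2-D/4})$. The triangle inequality in $\ell^2(F)$ finishes the proof. ∎

### 4.2 From the Source to the Angle

**Lemma 2.** *Fix $\delta\in(0,1)$. W.o.p., for all $\lambda\in[N^{-0.9},N^{-0.1}]$ and with $m=\lceil\lambda^{-1}\log^2N\rceil$,*

$$w_l\le(1+o(1))\frac{\pi^2}6\lambda^2+\sum_{j=0}^{m-1}(1-\lambda)^jP^jS_{l-1-j},\tag{8}$$

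$$w_l\ge\sum_{j=0}^{m-1}(1-\lambda)^jP^j\min\Big(S_{l-1-j},\ (1-\delta)\frac{\lambda^3}{\kappa^2}\Big).\tag{9}$$

*Proof.* Equation 5 and Young's inequality give $\psi(z)\le(1-\lambda)z+\pi^2\lambda^3/6$. Insert this in Equation 4 and iterate $m$ times, using $G=1+o(1)$. The initial term is at most $3e^{-\log^2N}$. This proves Equation 8.

Put $\bar w=(1-\delta)\lambda^2/\kappa^2$. Equation 5 and monotonicity give $G\psi(w/G)\ge(1-\lambda)\min(w,\bar w)$. Hence

$$\min(w_{l+1},\bar w)\ge(1-\lambda)P\min(w_l,\bar w)+\min(S_l,\lambda\bar w),$$

because the right side is at most $\bar w$. Iteration gives Equation 9. ∎

By Hoeffding's inequality, these sums depend only on sources within $\lambda^{-1/2}\log^2N$ sites and $m$ layers, up to errors smaller than every power of $N$. We call this region the *$\lambda$-cylinder*.

Taking $\lambda=N^{-\alpha}$ in Equation 8 gives

$$\theta_l(p)\prec N^{-\alpha}.\tag{10}$$

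*Proof of Theorem 3.* Suppose $|Z_N(t,y)|\ge N^{-1/100}$, and put $S_*=\frac14s^2\nu N^{-3\alpha}|Z_N(t,y)|^2$. For $\lambda\asymp S_*^{1/3}$, the $\lambda$-cylinder has rescaled size at most $N^{-1/20}$. By Lemma 1, $S=(1+o(1))S_*$ throughout it.

Use $\lambda^3=3S_*/\pi^2$ in Equation 8. Use $\lambda^3=\kappa^2S_*$ in Equation 9, and let $\delta\downarrow0$. The two bounds agree and give $w_l=(1+o(1))(S_*/\kappa)^{2/3}$. Thus, w.o.p.,

$$\theta_l(p)^3=(1+o(1))\tfrac{3\pi}4s^2\nu\,N^{-3\alpha}|Z_N(t,y)|^2\quad\text{wherever }|Z_N(t,y)|\ge N^{-1/100}.\tag{11}$$

By Lindeberg's theorem, $Z_N(1,0)$ converges to a centered Gaussian vector. Its coordinates are independent, with variance $\int(\partial_1g_1)^2=(4\pi s^2)^{-D/2}/(2s^2)$. Taking $N=l$ proves the theorem. ∎

## 5 Gradients Decorrelate at a Stretched Exponential Rate

**Theorem 4.** *Assume IID pixels and $\nu>0$. For $D\le3$, in probability as $L\to\infty$,*

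$$\frac{\log(-\log\Gamma_L)}{\log L}\longrightarrow\gamma_D,\qquad\gamma_1=\frac{23}{64},\quad\gamma_2=\frac{29}{120},\quad\gamma_3=\frac4{33}.$$

*For $D\ge5$, $\log\Gamma_L/\log L\to-3$ in probability.*

### 5.1 Qualitative Explanation for the Exponents

This subsection is informal, and the proof uses only the definitions at its end.

Put $\beta=N^{1-\alpha}$. In rescaled coordinates, the walk loses weight at a rate of order $\beta|Z_N|^{2/3}$. It is safest near zeros of $Z_N$, which are critical points of the blurred energy difference. Staying within distance $r$ of a critical point with Hessian of size $h$ costs $r^{-2}+\beta(hr)^{2/3}$. The minimum over $r$ is of order $\beta^{3/4}h^{1/2}$. Travel between critical points costs $\beta^{1/2}$ per unit distance.

Flat critical points are cheap to occupy, but they are rare and short-lived. For $D=2,3$ they have spacing $h^{-(D+3)/2}$ and lifetime $h^2$. For $D=1$ it is better to use those whose third derivative is also small, which have spacing $h^{-5/2}$ and lifetime $h$. The total distance traveled is the spacing divided by the lifetime, which we write as $h^{-\mu}$. Balancing the two costs defines $h$ and the total cost $\Lambda$:

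$$\Lambda=\beta^{3/4}h^{1/2}=\beta^{1/2}h^{-\mu}.\tag{12}$$

| $D$ | $\mu$ | $\beta$ | $h$ | $\Lambda$ |
|---|---|---|---|---|
| 1 | $7/2$ | $N^{1/2}$ | $N^{-1/32}$ | $N^{23/64}$ |
| 2 | $9/2$ | $N^{1/3}$ | $N^{-1/60}$ | $N^{29/120}$ |
| 3 | $5$ | $N^{1/6}$ | $N^{-1/132}$ | $N^{4/33}$ |

### 5.2 Local Estimates

Put $\rho=\Lambda/N$, and $\eta=N^{-\epsilon}$ for a sufficiently small fixed $\epsilon>0$. From the table,

$$\Lambda^{-1/2}\ll h,\qquad N^{-1/4}\ll h\Lambda^{-1/2},\qquad N^{-1/8}\ll h^2,\qquad\Lambda\ll\beta,\tag{13}$$

each with a margin of a power of $N$. Equation 12 also gives $N^{-3\alpha}h^2/\Lambda=\rho^3$.

**Lemma 3.** *(a) Suppose that $Z_N(t,y_*)=0$, $|\nabla Z_N(t,y_*)|\le2h$ and $|y-y_*|\le\eta^{-1}\Lambda^{-1/2}$. Then $\theta_l(p)\prec\rho/\eta$.*

*(b) W.o.p., $\theta_l(p)\ge c\rho$ wherever $|Z_N(t,y)|\ge h^2/2$ or $|\nabla Z_N(t,y)|\ge h/2$.*

*Proof.* Take $\lambda=\rho$. Up to logarithms, the $\rho$-cylinder has rescaled radius $\Lambda^{-1/2}$ and duration $\Lambda^{-1}$.

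In (a), Taylor's formula and Equation 13 give $Z_N\prec\eta^{-1}h\Lambda^{-1/2}$ on the cylinder. So $S\prec\eta^{-2}\rho^3$ there, and Equation 8 applies.

In (b), take $1/(2\rho)\le j\le1/\rho$, and let $x$ be the rescaled displacement of the walk after $j$ steps. The vector $Z_N(t,y)+\nabla Z_N(t,y)x$ has second moment at least $ch^2/\Lambda$. Its fourth moment is at most $C$ times the square of its second moment. By the Paley–Zygmund inequality, its norm exceeds $ch\Lambda^{-1/2}$ with probability at least $c$.

On the cylinder, this vector approximates $Z_N$ up to $O_\prec(\Lambda^{-1})$. Lemma 1 and Equation 13 give $P^j\min(S_{l-1-j},\rho^3)\ge c\rho^3$. Equation 9 then gives $w_l\ge c\rho^2$. ∎

We next replace $Z_N$ by a Gaussian field. For a white noise $\mathcal W$ on $\mathbb R^D$, put $Z=\nabla(g_t*\mathcal W)$.

**Lemma 4.** *For each $N$, $\mathcal W$ can be coupled to the samples so that $Z_N-Z$ and each of its derivatives are $\prec N^{-1/8}$.*

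*Proof.* We use the following result of Bobkov (2018). A standardized sum of $n$ IID variables with all moments is within $C_mn^{-1/2}$ of a standard Gaussian in the Wasserstein distance of each order $m\ge1$. The quantile coupling attains all these distances at once.

Partition $\mathbb Z^D$ into blocks of side $\lfloor N^{1/4}\rfloor$, and couple the standardized block sums of $\xi$ independently in this way. Choose $\mathcal W$ so that the resulting Gaussians are its standardized integrals over the rescaled blocks.

In any derivative of $Z_N$ or $Z$, replace the kernel on each block by its value at one corner. By Equation 6 and its Gaussian analogue, this costs $O(N^{-1/4})$ in every $L^m$. The remaining difference is a sum of independent centered coupling errors, each $O(N^{-D/8})$ in $L^m$, with coefficients of bounded $\ell^2$ norm. Apply Equation 6, Sobolev's inequality and a union bound. ∎

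Tile rescaled space by unit cubes $Q$. Let $Z^Q$ be defined like $Z$, using only the noise within distance $\log N$ of $Q$. Within distance 3 of $Q$, the difference $Z^Q-Z$ and its derivatives are $\prec N^{-m}$ for every $m$. Call a family of cubes *separated* if their mutual distances exceed $2\log N$. The fields of separated cubes are independent.

At one point, the distinct spatial derivatives of $g_t*\mathcal W$ up to any fixed order form a nondegenerate Gaussian vector. Indeed, the Fourier transforms of their kernels are distinct monomials times a Gaussian. The joint density is therefore bounded above, and bounded below on compact sets, uniformly in $t$. For large $N$ the same holds with the truncated noise.

### 5.3 Lower Bound: Hopping Between Flat Critical Points

Put $j=2$ if $D=1$, and $j=1$ otherwise. Let $d=h^{1/j}$ and $R=\eta^{-3}d^2h^{-\mu}$.

**Lemma 5.** *For each $t_0\in[1/2,1]$, w.o.p. there is a curve $y_*(t)$, defined for $|t-t_0|\le\eta^2d^2$, along which*

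$$Z_N=0,\qquad|\nabla Z_N|\le2h,\qquad|y_*|\le R,\qquad|\dot y_*|\prec1/d.$$

*Proof.* Call $y\in Q$ *good* if the following hold at $(t_0,y)$:

- $|Z^Q|\le\eta hd/8$ and $|\nabla Z^Q-hI|\le h/4$, in operator norm;
- $|\nabla^2Z^Q|\le d$ if $j=2$;
- the derivative of $\nabla^jZ^Q$ in every unit direction has norm at least 1.

These conditions concern derivatives of different orders, and the last holds on a fixed set with nonempty interior. So a given point is good with probability at least $c(\eta hd)^Dh^{D(D+1)/2}d^{j-1}$.

Fix a ball of radius $\eta$ in $Q$. Good points satisfy $|\nabla^jZ^Q|\le Cd$. By the last condition and $\nabla^{j+2}Z^Q\prec1$, any two good points in the ball are w.o.p. within distance $Cd$. The good set in the ball thus has volume at most $Cd^D$. Comparing with its expected volume, it is nonempty with probability at least

$$c\,\eta^{2D}h^{D(D+3)/2}d^{j-1}=c\,\eta^{2D}(h^\mu/d^2)^D=c\,(\eta R)^{-D}.$$

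There are $c(R/\log N)^D$ separated cubes within distance $R/2$ of the origin. So w.o.p. one of them contains a good point $y_0$.

We now pass to $Z_N$, using Lemma 4 and Equation 13. On the region $|y-y_0|\le\eta d$, $|t-t_0|\le\eta^2d^2$, we have $\nabla^2Z_N\prec h/d$. The heat equation then gives $\partial_tZ_N\prec h/d$. Since $d^2\le h$, it follows that $|\nabla Z_N-hI|\le h/2$ on the region, and that $|Z_N(t,y_0)|\le\eta hd/4$.

Hence $y\mapsto y-Z_N(t,y)/h$ is a contraction of the ball $|y-y_0|\le\eta d$ into itself. Let $y_*(t)$ be its fixed point. The implicit function theorem gives $|\dot y_*|\le2|\partial_tZ_N|/h\prec1/d$. ∎

**A reference path.** Start the walk in layer $N$ at any site $p$ with $|p|\le\sqrt N$. Divide the layers from $N$ down to $\lceil N/2\rceil$ into $O(\eta^{-2}d^{-2})$ windows, each of length comparable to $N\eta^2d^2$ and covered by a curve from Lemma 5.

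Define a path $\zeta_l\in\mathbb R^D$ with $\zeta_N=p$ as follows. In each window it first spends $\lceil NR\beta^{-1/2}\rceil$ layers moving linearly to the curve $\sqrt N\,y_*$, and then follows that curve. It ends with one more such transfer to the origin. The transfers fit into the windows because

$$\frac{R\beta^{-1/2}}{\eta^2d^2}=\eta^{-5}\frac\Lambda\beta\to0.$$

In total they occupy $O(\eta^{-5}\Lambda N^\alpha)$ layers, at speed $O(N^{-\alpha/2})$. Along the curves the speed is $\prec1/(d\sqrt N)$, and $d^{-2}\le\Lambda$. Therefore

$$\sum_l|\zeta_{l-1}-\zeta_l|^2\prec\eta^{-5}\Lambda.$$

Let $\mathcal T$ be the event that $|X_l-\zeta_l|\le\eta^{-1}\rho^{-1/2}$ in all these layers. Use Equation 10 during transfers and Lemma 3(a) elsewhere. On $\mathcal T$ this gives $\sum_l\theta_l(X_l)\prec\eta^{-5}\Lambda$.

**The probability of following it.** Until the walk leaves the tube, give each step $r\in F$ the probability $(1+f_l\cdot r/s^2)/|F|$, where

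$$f_l=\zeta_{l-1}-\zeta_l-\rho(X_l-\zeta_l)=o(1).$$

This step has mean $f_l$, and relative entropy at most $|f_l|^2/s^2$ with respect to the uniform step. Under the new law, each step multiplies $X_l-\zeta_l$ by $1-\rho$ and adds a bounded martingale difference. Azuma's inequality shows that $\mathcal T$ has new probability at least $1-CNe^{-c/\eta^2}\ge1/2$.

The total relative entropy $H$ satisfies $H\prec\eta^{-5}\Lambda+\eta^{-2}N\rho\le2\eta^{-5}\Lambda$. By the entropy inequality, the original probability of $\mathcal T$ is at least $\exp(-2H-2\log2)$.

Thus, w.o.p. and from every allowed starting site, the expected weight of walks ending within $\sqrt{N/2}$ of the origin is at least $\exp(-N^{\gamma_D+6\epsilon})$. Apply this with $N=L,\lceil L/2\rceil,\dots$ until $N\le L^{\gamma_D}$, and bound each remaining factor in Equation 2 below by $1/2$. We obtain, w.o.p.,

$$\Gamma_L\ge\exp(-L^{\gamma_D+7\epsilon}).\tag{14}$$

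### 5.4 Upper Bound: No Walk Does Better

We take $N=L$ and keep only the layers above $N/2$. We show that a walk must travel far to stay near flat critical points, and that long travel is expensive.

Define the *trap times* of a unit cube by

$$I_Q=\big\{t\in[1/2,1]:\ |Z^Q(t,y)|\le h^2\text{ and }|\nabla Z^Q(t,y)|\le h\text{ for some }y\in\bar Q\big\}.$$

#### 5.4.1 Traps Are Short-Lived

**Lemma 6.** *Uniformly in $t$ and $\tau>0$, $\ \mathbb P(t\in I_Q,\ t+\tau\in I_Q)\le N^{o(1)}h^{D\mu}\tau^{-D}$.*

*Proof.* In this proof, $\lesssim$ hides factors $N^{o(1)}$, and we discard events of superpolynomially small probability.

If $t\in I_Q$, some point of a grid of spacing $h$ in $Q$ satisfies

$$|Z|\lesssim h^2,\qquad|\nabla Z|\lesssim h.\tag{15}$$

At one point this has probability $\lesssim h^{2D+D(D+1)/2}$. Summing over the grid gives $\mathbb P(t\in I_Q)\lesssim h^{D(D+3)/2}$, which suffices when $\tau\le h^2$.

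For $\tau>h^2$, we sum over pairs of grid points $(t,y)$ and $(t+\tau,y+x)$ that both satisfy Equation 15. Put $\delta=\max(|x|,\sqrt\tau)$.

*Distant pairs.* Consider the covariance determinant of the distinct entries of $Z$ and $\nabla Z$ at both points. It is real analytic in $(t,\tau,x)$. It is positive unless $(\tau,x)=0$, since a linear relation would make $e^{i\omega\cdot x-s^2\tau|\omega|^2/2}$ a rational function of $\omega$. By Łojasiewicz's inequality it is at least $c\delta^{C}$.

Pairs with $\delta>h^{\epsilon_0}$ therefore contribute $\lesssim h^{D(D+3)-C\epsilon_0}$. Since $\mu<D+3$, this is at most $h^{D\mu}$ for a small fixed $\epsilon_0>0$.

*Close pairs.* If $\delta\le h^{\epsilon_0}$, expand $Z$ and $\nabla Z$ about the first point, to a fixed order at which the remainders are $\lesssim h^2$. Use the heat equation to replace time derivatives by spatial ones. The spatial derivatives have bounded joint density and are $\lesssim1$. So it suffices to bound the volume of their admissible values.

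The conditions at the first point, summed over $y$, contribute $h^{D(D+3)/2}$ as before. For the second point, we vary a few derivatives and fix all the others. We bound each resulting section by the volume of its set of differences.

For $D=2,3$, vary the symmetric tensor $T=\nabla^2Z$ of order three. The difference of two admissible values satisfies

$$|T|\lesssim1,\qquad|T(x,\cdot,\cdot)|\lesssim h,\qquad\Big|T(x,x,\cdot)+s^2\tau\sum_iT_{ii\cdot}\Big|\lesssim h^2.$$

Rotate so that $x$ lies on the first axis. Given the other entries, the last condition confines each of the $D$ entries $T_{122}$ and $T_{iii}$ ($i\ge2$) to an interval of length $\lesssim h^2/\tau$. The remaining $D(D+1)/2-1$ entries that contain an index 1 are $\lesssim\min(1,h/|x|)$. The volume is therefore

$$\lesssim(h^2/\tau)^D\min(1,h/|x|)^{D(D+1)/2-1}.$$

The last exponent is at least $D$, so summing over the grid of $x$ costs at most a logarithm. The total is $\lesssim h^{D(D+3)/2+2D}\tau^{-D}=h^{D\mu}\tau^{-D}$.

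For $D=1$, vary both $T=Z''$ and $U=Z'''$. With $\sigma=s^2\tau$, their differences satisfy

$$\Big|\frac{x^2+\sigma}2\,T+\frac{x^3+3x\sigma}6\,U\Big|\lesssim h^2,\qquad\Big|xT+\frac{x^2+\sigma}2\,U\Big|\lesssim h.$$

This system has determinant $(x^4+3\sigma^2)/12$, so the area is $\lesssim h^3/\delta^4$. The first condition and $|U|\lesssim1$ also bound it by $h^2/\delta^2$. The geometric mean of these bounds is $h^{5/2}/\delta^3$. Its sum over $x\in h\mathbb Z$ is $\lesssim h^{3/2}/\tau$, because $\tau>h^2$. Multiplying by $h^2$ gives $h^{7/2}/\tau$. ∎

If $|I_Q|\ge\tau$, then a subset of $I_Q$ of measure $\tau/2$ lies at distance at least $\tau/4$ from any given $t$. Lemma 6 and Markov's inequality give

$$\mathbb P\big(t\in I_Q,\ |I_Q|\ge\tau\big)\le N^{o(1)}h^{D\mu}\tau^{-D}\qquad(\tau\ge1/N).\tag{16}$$

#### 5.4.2 Walks That Travel Little Miss the Traps

Write $y(t)=X_{\lceil Nt\rceil}/\sqrt N$ for $t\in[1/2,1]$. Starting from $t=1$, cut the walk into *legs*. A leg is completed when $y$ first reaches distance $\log^3N$ from where the leg began. Put $M=\lceil\eta h^{-\mu}\rceil$. The walk is *trapped* at time $t$ if $t\in I_Q$ for the cube $Q$ containing $y(t)$.

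**Lemma 7.** *With probability tending to one, every walk that completes fewer than $M$ legs is trapped for a total time less than $1/4$.*

*Proof.* Index cubes by $\mathbb Z^D$, with $Q_0=0$. Such a walk visits at most $M\log^CN$ cubes. Moreover, if it visits distinct cubes $Q_1,\dots,Q_m$ at times $t_1>\dots>t_m$, then

$$\sum_{i=1}^m|Q_i-Q_{i-1}|_1\le\bar M:=\lceil M\log^{C+4}N\rceil.\tag{17}$$

For $m\le\bar M$, at most $2^{Dm}\binom{\bar M+Dm}{Dm}\le(C\bar M/m)^{Dm}$ sequences satisfy Equation 17.

Suppose the walk is trapped for time at least $1/4$, and let $Y_Q$ be the time it spends trapped in $Q$. Discard cubes with $Y_Q<1/(8\bar M)$. Sort the rest by the dyadic size of $Y_Q$ and by their residue modulo $\lceil3\log N\rceil$. By pigeonholing, for one of $O(\log N)$ dyadic values $\tau\ge1/N$ there are

$$m=\big\lceil1/(\tau\log^{D+2}N)\big\rceil$$

separated cubes with $Y_Q\ge\tau$.

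Consider the following quantity, which does not depend on the walk:

$$J_\tau=\sum_{(Q_1,\dots,Q_m)}\int_{t_1>\dots>t_m}\prod_{i=1}^m\mathbf 1\{t_i\in I_{Q_i},\ |I_{Q_i}|\ge\tau\}\,dt.$$

The sum runs over separated sequences that satisfy Equation 17. Choosing one trapped time in each of our $m$ cubes and sorting these times shows that $J_\tau\ge\tau^m$.

On the other hand, independence, Equation 16 and $1/m\le\tau N^{o(1)}$ give

$$\frac{\mathbb EJ_\tau}{\tau^m}\le\Big(\frac{C\bar M}m\Big)^{Dm}\frac{\big(N^{o(1)}h^{D\mu}\tau^{-D}\big)^m}{m!\,\tau^m}\le\big(N^{o(1)}\eta^D\big)^m.$$

Markov's inequality and a union bound over $\tau$ finish the proof. ∎

At an untrapped time, Lemma 4 and Equation 13 show that Lemma 3(b) applies. So every walk covered by Lemma 7 has $\theta_l(X_l)\ge c\rho$ in at least $N/5$ layers. Its weight is at most $e^{-c\Lambda}$.

#### 5.4.3 Walks That Travel Far Lose Their Weight

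**Lemma 8.** *W.o.p. the following holds for every starting layer $l$ and site. Every completed leg passes a point $y'$ with $|Z_N(l/N,y')|\ge\eta$, at distance at most $\log^3N-1$ from its start.*

*Proof.* Call $Q$ *leaky* in layer $l$ if the set of $y$ within distance 3 of $Q$ where $|Z^Q(l/N,y)|\le2\eta$ has volume at least $\eta^{D-1/2}$. The expected volume is $O(\eta^D)$, so this has probability $O(\eta^{1/2})$.

A given ball of radius $2\log^3N$ contains $\lceil\log N\rceil$ separated leaky cubes with probability at most $(C\eta^{1/2}\log^{3D}N)^{\log N}$. So w.o.p. this happens for no starting layer and site.

A completed leg visits $c\log^2N$ separated cubes while still within distance $\log^3N-3$ of its start. One of them, $Q$, is not leaky. Follow the leg from a point in $Q$ until it has moved distance 1.

Suppose $|Z_N(l/N,\cdot)|<\eta$ along this whole piece. Then $|Z^Q|\le2\eta$ on its neighborhood of radius $\eta^{1+1/(4D)}$. That neighborhood has volume at least $c\eta^{D-3/4}$, so $Q$ would be leaky, a contradiction. ∎

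Call a completed leg *short* if it lasts at most $\eta^2N$ layers. Stop the leg at the first point $y'$ of the kind given by Lemma 8. Before it ends, it must leave the ball of radius $\eta^2$ about $y'$. If the leg is short, then $|Z_N|\ge\eta/2$ until it does so. By Equation 11, each of these layers multiplies the weight by at most $e^{-u}$, where $u=c\eta N^{-\alpha}$.

For each coordinate $Y_n$ of the displacement after $n$ steps, $\exp(\pm\sqrt{2u}\,Y_n/k-un)$ is a supermartingale. Optional stopping shows that the exit time $n_*$ from the ball satisfies

$$\mathbf Ee^{-un_*}\le2D\exp\big(-c\sqrt u\,\eta^2\sqrt N\big)\le C\exp\big(-c\eta^{5/2}\beta^{1/2}\big)=:q.$$

So, conditionally on its past, a leg has expected weight at most $q$ on the event that it is short.

At most $\eta^{-2}\le M/2$ completed legs are not short. By the strong Markov property, walks that complete $M$ legs contribute at most $2^{M+1}q^{M/2}$ to Equation 2. Equation 12 gives $M\beta^{1/2}\ge\eta\Lambda$. Together with Section 5.4.2, this shows that with probability tending to one,

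$$\Gamma_L\le e^{-c\Lambda}+\exp(-c\eta^{7/2}\Lambda)\le\exp(-L^{\gamma_D-4\epsilon}).\tag{18}$$

Since $\epsilon$ is arbitrarily small, Equations 14 and 18 prove Theorem 4 for $D\le3$.

### 5.5 Above the Critical Dimension

Let $D\ge5$. By Equation 6, with probability tending to one, $G_l\le1+\epsilon$ throughout the cone in Equation 7. There $\theta_l\ge\sqrt{2w_l/G_l}\ge(1-O(\epsilon))3\pi/l$. The walk stays in this cone for $l\ge L^\epsilon$, so $-\log\Gamma_L\ge(3-O(\epsilon))\log L$.

Conversely, $-\log(1-\theta/\pi)\le\sqrt{2z}/\pi+Cz$ for $z=1-\cos\theta\le1$. The probabilities $\mathbb P(G_l<1-\epsilon)$ are summable, and Theorem 2 gives $\mathbb Ew_l\le(1+o(1))9\pi^2/(2l^2)$. Jensen's inequality and stationarity therefore give

$$\mathbb E[-\log\Gamma_L]\le\sum_{l=2}^{L-1}\mathbb E\big[-\log(1-\theta_l(0)/\pi)\big]\le(3+o(1))\log L.$$

The nonnegative variable $-\log\Gamma_L/\log L$ is at least $3-o(1)$ with probability tending to one, and has mean at most $3+o(1)$. It therefore converges to 3 in probability. This completes the proof of Theorem 4. ∎

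## 6 Discussion

For IID pixels of non-constant energy in one, two or three dimensions, a wide convolutional network retains more sample variance than an MLP. Each deep layer is still nearly linear, since the angle between samples tends to zero. The network as a whole is much less linear: the gradients of two samples decorrelate faster than any power of the depth, although their norms are preserved. This rate lies between the polynomial MLP rate and the exponential shattering that Balduzzi et al. (2017) derive when a fixed fraction of neurons differs in every layer.

Several ideas come from earlier work. Correlation maps go back to Poole et al. (2016), and the random-walk view of receptive fields to Luo et al. (2016). Critical points of blurred images are the subject of scale-space theory (Koenderink, 1984; Damon, 1995). The competition between travel and confinement is familiar from walks among random obstacles (Sznitman, 1998). The count in Lemma 7 combines the first-moment bounds used for increasing subsequences (Hammersley, 1972) and greedy lattice animals (Cox et al., 1993).

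The results are asymptotic, and the crossover can be late. For $3\times3$ filters and three Gaussian input channels, the leading term $1/(8\pi l)$ overtakes $9\pi^2/l^2$ only near $l=2200$. Theorem 1 also covers spatially correlated images, but the exponents are proved only for IID pixels on a grid that contains the receptive field. We have not determined the exact constants at $D=4$. We make no claim about training or about finitely many channels; for finite-channel fluctuations of the convolutional tangent kernel, see Matveev et al. (2026).
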